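# A Short Termination Proof for Optimizing Persistent-Homology-Based Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yao, Wang and Chen stated that gradient descent on their regularized topology-aware loss stops after $O(1/\epsilon)$ iterations. Their argument uses stability theorems to follow the loss through every change of the persistence diagram. We give a short proof that never compares two diagrams: until the algorithm stops, the supervision loss *by itself* drops by more than $\epsilon/20$ per iteration. The original statement needs one correction. Its step size condition has $\sqrt\epsilon$ where $\epsilon$ is required, and on a six-vertex example the algorithm, with the printed step size, runs forever from every starting point. We prove the corrected theorem with the original numerical constants in the step size.

## 1 Introduction

Persistent homology records when components, loops and voids appear and disappear in the sublevel sets of a function [4]. If the function is produced by a learning model, this record can be used in the training loss to steer the model toward a prescribed topology. See [2] for a survey.

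Such a loss is only piecewise smooth. Its formula depends on a *configuration*, which consists of a pairing of critical vertices and a matching to a target diagram. Any gradient step may change the configuration. Carrière et al. [1] proved asymptotic convergence of stochastic subgradient descent for losses of this kind. Leygonie et al. [6] obtained a rate for a gradient sampling method.

Zhang, Yao, Wang and Chen [10] studied plain gradient descent and stated an $O(1/\epsilon)$ bound on its stopping time. They use the whole loss as a potential, so they must pay for each change of configuration. This takes a Hessian bound, the improve-or-localize inequality of Jin et al. [5], bottleneck stability, stability of total persistence, and an estimate for composed matchings. Shen et al. [9] follow the same scheme for a related loss without the total persistence term. We know of no other proof.

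In this paper the potential is the supervision loss alone. It does not depend on the configuration, so none of those five ingredients is needed. The two topological terms act only as a bounded error in its gradient. The underlying principle is classical: an inexact gradient step makes progress as long as the gradient dominates the error. The closest version we know is that of Polyak, Kuruzov and Stonyakin [8, Theorem 2.2], whose stopping rule tests the gradient norm. Our observation is that the stopping rule and step size of [10] place the algorithm in this regime.

**The statement being proved.** Theorem 2 of [10] allows step sizes of order $\sqrt\epsilon$. In that literal form it is false (Section 5). We prove it with both occurrences of $\sqrt\epsilon$ replaced by $\epsilon$, and we show that both replacements are necessary. A step size linear in $\epsilon$ already appears in the variant of Shen et al. [9, Theorem 1]. The informal main theorem of [10] holds unchanged.

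## 2 Background: Persistence Diagrams

We recall the few notions that are needed and refer to [4] for details.

**Diagrams and critical vertices.** Fix a finite simplicial complex $X$ with $N$ simplices. A filter function $f$ assigns a real number to each vertex, and each simplex receives the largest value among its vertices. The persistence diagram $\mathrm{Dgm}(f)$ consists of the diagonal together with one point for each homology class that is born and later dies in the sublevel filtration. Classes that never die are omitted. There are at most $N$ off-diagonal points. Each has the form
$$p=\big(f(v_b(p)),\,f(v_d(p))\big)$$
for a birth vertex $v_b(p)$ and a death vertex $v_d(p)$. Ties may be broken arbitrarily.

**Total persistence.** With sums over a diagram running over its off-diagonal points, put
$$\mathrm{TotPers}_j(f)=\sum_{p\in \mathrm{Dgm}(f)}\big(f(v_d(p))-f(v_b(p))\big)^j .$$

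**The descent inequality.** Our proof quotes one outside result [7, Lemma 1.2.3]. If $\nabla F$ is $\beta$-Lipschitz, then
$$F(W)-F(W-\eta g)\ \ge\ \eta\langle\nabla F(W),g\rangle-\tfrac12\beta\eta^2\|g\|^2. \tag{1}$$

## 3 Main Result: Termination for Regularized Topology-Aware Losses

The loss and the algorithm in this section are those of [10]. A parameter $W\in\mathbb R^m$ determines a supervision loss $L_{supv}(W)$ and a filter function $f_W$. The target diagram $\overline{\mathrm{Dgm}^*}$ consists of $B$ off-diagonal points.

**Definition 1 (Regularized Topology-Aware Loss [10]).** For weights $\lambda_{topo},\lambda_{reg}\ge0$ and an integer $k\ge2$, let
$$G=L_{supv}+\lambda_{topo}L_{topo}+\lambda_{reg}L_{reg},$$
where
$$L_{topo}(W)=\min_\gamma\sum_{q\in\overline{\mathrm{Dgm}^*}}\|q-\gamma(q)\|^2,\qquad L_{reg}(W)=\mathrm{TotPers}_k(f_W).$$
The minimum is over injections $\gamma:\overline{\mathrm{Dgm}^*}\to\mathrm{Dgm}(f_W)$.

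### 3.1 The Algorithm and Its Stopping Time

At the iterate $W_t$, the algorithm computes $\mathrm{Dgm}(f_{W_t})$ and a minimizing injection $\gamma_t$. Freezing their critical vertices gives two differentiable functions of $W$:
$$L^t_{topo}(W)=\sum_{q=(q_b,q_d)\in\overline{\mathrm{Dgm}^*}}\Big[\big(q_b-f_W(v_b(\gamma_t(q)))\big)^2+\big(q_d-f_W(v_d(\gamma_t(q)))\big)^2\Big],$$
$$L^t_{reg}(W)=\sum_{p\in\mathrm{Dgm}(f_{W_t})}\big(f_W(v_d(p))-f_W(v_b(p))\big)^k .$$
If $\gamma_t(q)$ lies on the diagonal, its coordinates may be held constant or attached to vertices. The proof is the same in both cases. Write
$$H_t=\lambda_{topo}L^t_{topo}+\lambda_{reg}L^t_{reg},\qquad G_t=L_{supv}+H_t .$$

> **Algorithm 1 [10].** Given $W_0$, a step size $\eta>0$ and a tolerance $\epsilon>0$, repeat for $t=0,1,2,\dots$
>
> 1. Compute $\mathrm{Dgm}(f_{W_t})$ and $\gamma_t$.
> 2. Set $W_{t+1}=W_t-\eta\nabla G_t(W_t)$.
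> 3. If $|G_t(W_{t+1})-G_t(W_t)|\le\epsilon$, stop and return $W_{t+1}$.

**Theorem 1 (Main Theorem, Informal).** *If the model is regular and the step size is suitably small, Algorithm 1 performs $O(1/\epsilon)$ iterations.*

## 4 The Complete Statement and Its Proof

The assumptions are those of [10]. The superscripts on $\ell$ are indices.

- **A1.** For each vertex $v$, the map $W\mapsto f_W(v)$ takes values in $[-1,1]$, is $1$-Lipschitz, and has a $1$-Lipschitz gradient.
- **A2.** We have $|L_{supv}|\le\ell^0$ and $\|\nabla L_{supv}\|\le \ell^1$, and $\nabla L_{supv}$ is $\ell^2$-Lipschitz.

As in [10, proof of Lemma 4], the bound in A1 also applies to the target, whose points lie in $[-1,1]^2$.

In [10], $C_X$ is a volume constant of the domain, taken from [3], whose role is to bound total persistence of orders $k-2$, $k-1$ and $k$. We allow $C_X$ to be any positive number such that
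$$\mathrm{TotPers}_{k-1}(f_W)\le C_X\quad\text{for all }W. \tag{2}$$
This includes their constant. Such a number always exists, since $2^{k-1}N$ is one. The frozen version of the sum in (2) is
$$P_t(W)=\sum_{p\in\mathrm{Dgm}(f_{W_t})}\big|f_W(v_d(p))-f_W(v_b(p))\big|^{k-1},$$
and (2) gives $P_t(W_t)\le C_X$.

**Theorem 2.** *Assume A1 and A2, and let*
$$\eta\le\min\left\{\frac1{2\ell^2},\ \frac{\epsilon}{1024\,\lambda_{topo}^2B^2},\ \frac{\epsilon}{16\,\lambda_{reg}^2k^2C_X^2}\right\}, \tag{3}$$
*where a fraction with zero denominator is $+\infty$. Then Algorithm 1 stops in $O(1/\epsilon)$ iterations. Precisely, there is an $\epsilon_0>0$, independent of $\eta$ and $W_0$, such that for every $\epsilon\le\epsilon_0$ the number of iterations is at most*
$$1+40\,\ell^0/\epsilon .$$
*The same bound holds for every $\epsilon>0$ if $P_t\le C_X$ along each step $[W_t,W_{t+1}]$, or if $\lambda_{reg}=0$.*

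The first entry of (3) is less restrictive than its counterpart in [10]. The argument of [10] tacitly takes $P_t\le C_X$ along each step when it applies its Hessian bound there. Under that reading, our theorem has no restriction on $\epsilon$. If only (2) is known, a threshold $\epsilon_0$ is unavoidable (Appendix A).

The proof rests on one lemma, which involves no topology.

**Lemma 1 (Stop or Improve).** *Suppose that $\eta\ell^2\le\frac12$ and that $\|\nabla H_t\|\le M:=\sqrt{2\epsilon/(3\eta)}$ on the segment $[W_t,W_{t+1}]$. If the algorithm does not stop at iteration $t$, then*
$$D:=L_{supv}(W_t)-L_{supv}(W_{t+1})>\epsilon/20 .$$

*Proof.* Let $g=\nabla G_t(W_t)$ and $u=M\eta\|g\|$. The step has length $\eta\|g\|$, so it changes $H_t$ by at most $u$. Hence
$$D-u\ \le\ G_t(W_t)-G_t(W_{t+1})\ \le\ D+u. \tag{4}$$
Since $\nabla L_{supv}(W_t)=g-\nabla H_t(W_t)$, inequality (1) gives $D\ge\eta\|g\|^2-u-\frac14\eta\|g\|^2$. That is,
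$$D+u\ \ge\ \tfrac34\eta\|g\|^2=\frac{9u^2}{8\epsilon}. \tag{5}$$
In particular $D-u\ge u^2/\epsilon-2u\ge-\epsilon$. By (4), the stopping test can therefore fail only if $D+u>\epsilon$. In that case (5) gives $u^2\le\frac89(D+u)^2$, so $u\le\frac{19}{20}(D+u)$. Thus $D\ge\frac1{20}(D+u)>\epsilon/20$. ∎

*Proof of Theorem 2.* We bound $\nabla H_t$ by the chain rule. By A1, each of the $2B$ squares in $L^t_{topo}$ has a gradient of norm at most $4$. A difference of two vertex values has a gradient of norm at most $2$. So for all $W$,
$$\|\nabla H_t(W)\|\le8\lambda_{topo}B+2k\lambda_{reg}P_t(W). \tag{6}$$

For small $\epsilon$, the sum $P_t$ barely changes during a step. Indeed, $P_t$ is $2^{k-1}(k-1)N$-Lipschitz by A1. By A2 and (6), the step has length at most $\eta(\ell^1+8\lambda_{topo}B+2k\lambda_{reg}C_X)$. If $\lambda_{reg}>0$, then (3) bounds $\eta$ by a constant times $\epsilon$. Hence there is an $\epsilon_0>0$, independent of $t$, $\eta$ and $W_0$, such that $\epsilon\le\epsilon_0$ implies
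$$P_t\le\tfrac98C_X\quad\text{on }[W_t,W_{t+1}].$$
In the two cases named at the end of the theorem, this bound is either given or not needed, whatever $\epsilon$ is.

Now (3) and (6) give, on the same segment,
$$\sqrt\eta\,\|\nabla H_t\|\le\Big(\frac14+\frac9{16}\Big)\sqrt\epsilon\le\sqrt{2\epsilon/3}.$$
By Lemma 1, every iteration that does not stop lowers $L_{supv}$ by more than $\epsilon/20$. Since $|L_{supv}|\le\ell^0$, there are at most $40\ell^0/\epsilon$ such iterations. ∎

**Remark 1.** The proof uses neither the optimality of $\gamma_t$ nor the Lipschitz continuity of $\nabla_W f_W$, and it needs no relation between consecutive configurations. The quantity shown to decrease is $L_{supv}$. We neither need nor claim that $G$ is monotone.

**Remark 2.** The step sizes printed in [10] still carry a guarantee. Apply Theorem 2 with tolerance $\sqrt\epsilon$. For small $\epsilon$, those step sizes reach $|G_t(W_{t+1})-G_t(W_t)|\le\sqrt\epsilon$ within $1+40\ell^0/\sqrt\epsilon$ iterations. The next section shows that this accuracy is optimal up to a constant factor.

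## 5 Example: The Step Size Must Be Linear in $\epsilon$

This section explains the correction and plays no part in the proof above. The condition printed in [10, Theorem 2] is
$$\eta\le\min\left\{\frac1{2(\ell^2+2\lambda_{reg}k(k+1)C_X+2\lambda_{topo}kB)},\ \frac{\sqrt\epsilon}{1024\lambda_{topo}^2B^2},\ \frac{\sqrt\epsilon}{16\lambda_{reg}^2k^2C_X^2}\right\}. \tag{7}$$
That paper writes both $\epsilon$ and $\varepsilon$ for the tolerance. The square roots arise in the last step of its proof. With $\delta=G_t(W_t)-G_t(W_{t+1})$, that step requires an inequality of the form $c\sqrt{\eta\delta}\le\delta/2$. This means $\eta\le\delta/(4c^2)$, but $\sqrt\delta$ is written in place of $\delta$. No other argument can justify (7).

**Proposition 1.** *Fix $k\ge2$ and $\lambda_{topo},\lambda_{reg}>0$, and put $s=\lambda_{topo}/2+k\lambda_{reg}$. There is an instance satisfying A1 and A2, with $B=1$ and $C_X=2^k$, and there is a constant $\beta>0$, such that Algorithm 1 never stops, from any starting point, whenever*
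$$64\epsilon/s^2<\eta\le1/\beta. \tag{8}$$

*Proof.* Let $X$ be the cycle with consecutive vertices $a,x_1,x_2,b,y_1,y_2$. For $w\in\mathbb R$, set
$$f_w(a)=f_w(b)=-1,\qquad f_w(x_1)=-f_w(x_2)=\tfrac14\sin w,\qquad f_w(y_1)=-f_w(y_2)=\tfrac14\cos w .$$
Take $L_{supv}=0$ and the single target point $(-1,-\frac14)$. Then A1 and A2 hold.

Two components are born at level $-1$, at $a$ and at $b$. Every other vertex is adjacent to one of these, so it creates no component. The two components merge as soon as one of the two arcs between them is complete. This happens at level
$$\mu(w)=\tfrac14\min\{|\sin w|,|\cos w|\}\in\big[0,1/\sqrt{32}\,\big].$$
The loop never dies, so the only off-diagonal point is $(-1,\mu(w))$. Its persistence is below $2$, so $C_X=2^k$ bounds total persistence of every order up to $k$. Matching the target to this point costs $(\mu+\frac14)^2\le\frac14$, whereas matching it to the diagonal costs at least $\frac9{32}$. Therefore
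$$G_t=\psi\circ h_t,\qquad \psi(z)=\lambda_{topo}\big(z+\tfrac14\big)^2+\lambda_{reg}(z+1)^k,$$
where $h_t$ is one of $\pm\frac14\sin$, $\pm\frac14\cos$ and satisfies $h_t(w_t)=\mu(w_t)$.

From $h_t^2+(h_t')^2=\frac1{16}$ we get $h_t'(w_t)^2\ge\frac1{32}$. Also $\psi'(z)\ge s$ for $z\ge0$. Hence $G_t'(w_t)^2\ge s^2/32$, wherever $w_t$ lies. The four possible functions $G_t$ are smooth and periodic, so their second derivatives have a common bound $\beta$ in absolute value. By (1) and (8), for every $t$,
$$G_t(w_t)-G_t(w_{t+1})\ge\tfrac12\eta\,G_t'(w_t)^2\ge\eta s^2/64>\epsilon. \qquad ∎$$

For small $\epsilon$, the largest step size allowed by (7) is a constant multiple of $\sqrt\epsilon$, and so it satisfies (8). This refutes the printed statement, under any random initialization as well.

Correcting only one of the two square roots is not enough. If the weight in the corrected entry is sufficiently small, that entry exceeds $64\epsilon/s^2$, and (8) again holds for small $\epsilon$.

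The mechanism is the familiar oscillation of fixed-step subgradient descent on $|w|$. The hexagon serves to make it independent of the starting point.

## 6 Conclusion

The $O(1/\epsilon)$ stopping bound for regularized topology-aware losses follows from the descent inequality for the supervision loss and a chain-rule bound for the other two terms. Stability of persistence diagrams is not required. The step size must scale as $\epsilon$ rather than $\sqrt\epsilon$.

## Appendix A: Necessity of the Threshold $\epsilon_0$

We show that if only (2) is known about $C_X$, then the threshold in Theorem 2 cannot be removed. This is not used elsewhere.

Start from the instance of Proposition 1. Fix any $\epsilon>0$, set $C_X=2^k+2$, and let $F(w)=\psi(\frac14\sin w)$. Choose $\eta$ satisfying (3), (7) and $\eta F'(\pi/4)<\pi/2$. Since $F'(0)>0$, some $r\in(0,\pi/4)$ satisfies $\eta F'(r)=2r$. The frozen loss is $F(w)$ at $r$ and $F(-w)$ at $-r$, so the iterates from $w_0=r$ alternate between $r$ and $-r$.

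Take $n>1/\sin^2r$. For each sign $\sigma=\pm1$, attach $n$ paths $a,d,c$ to the vertex $a$, each with two new vertices $d,c$ whose values are
$$f_w(c)=\tfrac12,\qquad f_w(d)=\tfrac12+\tfrac1n-\sin^2\tfrac{w-\sigma r}2 .$$
A1 still holds. A path contributes the point $(\frac12,f_w(d))$ when $f_w(d)>\frac12$, and nothing otherwise. These points have persistence at most $1/n$, so (2) holds. They are too far from the target to be matched.

At $w=\sigma r$, only the $n$ paths of sign $\sigma$ contribute, and their derivatives vanish. The iterates are therefore unchanged. These paths add
$$\lambda_{reg}\,n\Big[\big(\tfrac1n-\sin^2r\big)^k-n^{-k}\Big]$$
to $G_t(w_{t+1})-G_t(w_t)$. This term is unbounded as $n\to\infty$, while the contribution of the hexagon does not depend on $n$. For large $n$, the algorithm never stops.
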